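# Vote Elicitation in Few Rounds: A Cube-Root Law for the Cost of Certifying a Borda Winner

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elicitor who must certify a winner from top-$k$ lists can request long lists at once, or save information by returning to the voters several times. We determine this tradeoff for the Borda rule. Relative to the cheapest certificate for the realized profile, the best deterministic $r$-round protocol on $m$ alternatives has overhead $\big(m^{r^{-1/3}}\log m\big)^{\Theta(1)}$, uniformly in $r$. The upper bound needs no model of preferences. For constant $r$, the lower bound holds even for randomized protocols that know the distribution of profiles. With $O(\log^3 m)$ rounds our protocol has overhead $O(\log m)$; the best previous bound was $O(\sqrt m)$, with unlimited rounds. We also show that every deterministic protocol has overhead $\Omega(\log m/\log\log m)$, which answers a question of Shah and Yu. Finally, either a very large electorate or a fixed slack in minimax regret reduces the exponent from order $r^{-1/3}$ to $O(1/r)$.

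**Keywords:** social choice, preference elicitation, Borda rule, rounds of interaction, competitive analysis.

## 1 Introduction

The winner of an election can often be certified from a small part of each ballot. Which part is needed depends on the other ballots. An elicitor who wants to ask few questions must therefore wait for answers before choosing the next ones, and each such round interrupts the voters again.

Lu and Boutilier [12] formulated vote elicitation as a tradeoff among information, rounds and the quality of the winner. They showed how to tune one-round top-$k$ ballots from samples, tested the method with Borda scoring, and left the design of optimal multi-round protocols open. Even the case of unlimited rounds has remained unresolved. Shah and Yu [15] recently gave a sequential Borda protocol that elicits $O(\sqrt m)$ times as much as is necessary in hindsight. They proved a lower bound of 3 and asked whether a constant factor is possible.

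We determine the value of interaction for Borda elicitation for every number of rounds, up to constants in the exponent. Our results are as follows.

- In $K^3$ rounds, a simple deterministic protocol finds the exact winners of every profile at $O(Km^{3/K})$ times the cost of the cheapest certificate. In particular, $O(\log^3m)$ rounds give a factor $O(\log m)$ (Theorem 1).
- The cube is necessary. Under a suitable known distribution, every $K^3$-round protocol loses a factor $\Omega(m^{1/(10K)}/K^8)$ (Theorem 2).
- With any number of rounds, every deterministic protocol loses a factor $\Omega(\log m/\log\log m)$ (Theorem 3).
- Sampling in a very large electorate, or allowing extra regret, improves the exponent to $O(1/r)$ (Theorems 4 and 5).

The cube root comes from three nested searches. The elicitor must find out how much information is needed, which alternatives remain in contention, and which voters hold the evidence against them. The protocol runs these searches one inside another, and the lower bound shows that they cannot in general be overlapped.

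## 2 Background

We fix notation and then review earlier work.

### 2.1 Borda Scoring and Minimax Regret

There are $n$ voters and a set $A$ of $m\ge2$ alternatives. Voter $i$ places $a$ in position $v_i(a)\in\{1,\dots,m\}$. The *rank sum* of $a$ is $R(a)=\sum_i v_i(a)$, and its Borda score is $nm-R(a)$. The winners are the alternatives attaining $W=\min_aR(a)$.

A *depth vector* $d\in\{0,\dots,m\}^n$ records that voter $i$ has listed her top $d_i$ alternatives. Its *cost* is $|d|=\sum_i d_i$. Voter $i$ *hides* $b$ if $v_i(b)>d_i$. The smallest rank sum of $b$ consistent with the lists is
$$\ell_b(d)=\sum_i\min\{v_i(b),\,d_i+1\}.$$
The largest, $u_b(d)$, is obtained by assigning position $m$ to $b$ wherever it is hidden.

Following [11], the *max regret* $MR(a,d)$ is the largest score loss from choosing $a$, over all completions of the lists. The *minimax regret* is $MMR(d)=\min_aMR(a,d)$. A completion can put $b$ next wherever it is hidden and, at the same time, put $a\ne b$ last wherever it is hidden. Hence
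$$MR(a,d)=\max_{b\ne a}\big(u_a(d)-\ell_b(d)\big)^+,\tag{1}$$
where $z^+=\max\{z,0\}$.

### 2.2 Vote Elicitation

In the worst case, Borda requires essentially complete rankings [6], so useful guarantees must depend on the profile or its distribution. Lu and Boutilier [11] guide sequential queries by minimax regret. Kalech et al. [10] study batched queries experimentally. One-round top-$k$ ballots under probabilistic models are analyzed in [12, 14, 8]. Chen, Cheng and Wang [4] trade rounds against communication for a different objective, metric distortion.

Comparison with the best certificate goes back to the instance optimality of Fagin, Lotem and Naor [7], whose ratio for sorted access grows with the number of lists. The closest work to ours is that of Shah and Yu [15]. The two lower bounds on certificate size in Lemma 1(a,b), for zero regret, appear there. So do score-threshold tests and a potential related to the one in Section 4. Their $O(\sqrt m)$ protocol tests contenders one at a time. Our saving comes from choosing voters who supply evidence against many contenders at once.

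### 2.3 Covering with Limited Adaptivity

Our protocol draws on the greedy analysis of submodular cover [16] and on the decreasing thresholds used in parallel set cover [3]. For stochastic submodular cover with independent items, the price of $r$ rounds is roughly the $r$th root of a size parameter [1, 9]. Our lower bounds adapt three familiar ideas: pointer chasing [13], the inverse-cost prior of online bidding [5], and the shrinking-set adversaries of online set cover [2].

## 3 A Certificate-based Model of Multi-round Elicitation

We use the model of [12] with top-$k$ queries. A protocol starts from $d=0$. In each round it chooses a new depth vector $d'\ge d$, based on earlier answers, and receives the longer lists. To *extend* voter $i$ by $t$ is to replace $d_i$ by $\min\{m,d_i+t\}$. The cost of a run is the cost of its final depth vector.

Let $\mathrm{OPT}_\varepsilon$ be the least $|d|$ with $MMR(d)\le\varepsilon$ on the realized profile, and write $\mathrm{OPT}=\mathrm{OPT}_0$. A *certificate* is a vector with $MMR(d)=0$. Except in Section 6.2, protocols must end with a certificate on every profile. Thus OPT bounds from below the cost of every protocol, whatever its prior knowledge. Let $\mathrm{CR}(r,m)$ be the best worst-case ratio of cost to OPT among deterministic $r$-round protocols, where the worst case ranges over all $n$ and all profiles.

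Shah and Yu require the entire set of tied winners to be determined. Theorems 1–4 hold under either convention: our protocols determine that set, and the certificates in our lower bounds establish a unique winner.

Call $x$ a *cover* if $\ell_b(x)\ge W$ for every $b\in A$. The *stopping test* at $d$ asks whether every alternative minimizing $\ell_b(d)$ has been listed by all voters. If so, these alternatives are exactly the winners in every completion.

**Lemma 1.**

(a) *If $MMR(d)\le\varepsilon$, then $|d|\ge n/2-\varepsilon/(2(m-1))$.*

(b) *Every certificate has $|d|\ge W-n$. Hence $W\le3\,\mathrm{OPT}$.*

(c) *There is a cover $x$ with $|x|\le2\,\mathrm{OPT}$.*

(d) *If $d$ is a cover, the stopping test succeeds after every voter is extended by 1.*

*Proof.* (a) An unqueried voter contributes $m-1$ to $u_a-\ell_b$, and any other voter contributes at least $-(m-1)$. At most $|d|$ voters are queried, so $\varepsilon\ge(n-2|d|)(m-1)$.

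(b) If $MR(w,d)=0$, then $R(w)=W$. By (1), $W\le\ell_b(d)\le|d|+n$ for every $b\neq w$. Also $n\le2\,\mathrm{OPT}$ by (a).

(c) Take an optimal certificate $d$, with $w$ as in (b), and set $x_i=\max\{d_i,v_i(w)-1\}$. Then $\ell_w(x)=W$, so $x$ is a cover. Its cost is at most $\mathrm{OPT}+W-n\le2\,\mathrm{OPT}$.

(d) The minimum of $\ell_b$ equals $W$ before and after the extension. A minimizer $b$ after the extension therefore has an unchanged $\ell_b$. This forces $v_i(b)\le d_i+1$ for all $i$. ∎

## 4 Near-optimal Protocols with Few Rounds

By Lemma 1 it suffices to find a cover, although $W$ is unknown. For an integer $\tau$, call $b$ *$\tau$-live* if $\ell_b(d)<\tau$. Define
$$\Phi_\tau(d)=\sum_b(\tau-\ell_b(d))^+,\qquad h_i(\tau,d)=\#\{b: b\text{ is $\tau$-live and hidden by }i\}.$$
Both quantities can be computed from the answers. Both are nondecreasing in $\tau$ and nonincreasing in $d$.

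**Lemma 2.**

(a) *If $d\le d'$, then $\Phi_\tau(d)-\Phi_\tau(d')\ge\sum_i(d'_i-d_i)\,h_i(\tau,d')$.*

(b) *If $x$ is a cover, then $\Phi_W(d)\le\sum_i x_i\,h_i(W,d)$.*

*Proof.* (a) If $b$ is $\tau$-live at $d'$, its term in $\Phi_\tau$ falls by $\ell_b(d')-\ell_b(d)$. Each voter who hides $b$ at $d'$ contributes exactly $d_i'-d_i$ to this difference. All other contributions to the decrease are nonnegative.

(b) If $b$ is $W$-live, then $W-\ell_b(d)\le\ell_b(x)-\ell_b(d)$. A voter who hides $b$ at $d$ contributes at most $x_i$ to the right side. Any other voter contributes at most 0. Sum over the $W$-live alternatives. ∎

Fix an integer $K\ge1$ and let $\rho=\lceil m^{1/K}\rceil$. A *$(\tau,\theta)$-sweep*, for $\theta\ge1$, consists of $K$ rounds. In round $s$, every voter whose current value of $h_i(\tau,d)$ is at least $\theta$ is extended by $\rho^s$.

**Lemma 3.** *A $(\tau,\theta)$-sweep started at $d$ costs at most $\rho n+\rho\,\Phi_\tau(d)/\theta$. At its end, every voter has $h_i(\tau,\cdot)<\theta$.*

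*Proof.* The first round costs at most $\rho n$. Suppose $N_s$ voters are extended in round $s\ge2$. By monotonicity, each was also extended in round $s-1$. That extension had the full length $\rho^{s-1}$, since the voter still hides an alternative. By Lemma 2(a), $\Phi_\tau$ fell by at least $N_s\rho^{s-1}\theta$ in round $s-1$. Round $s$ thus costs at most $\rho/\theta$ times that decrease, and the decreases sum to at most $\Phi_\tau(d)$.

Since $\rho^K\ge m$, voters extended in the last round hide nothing afterwards. The others already had $h_i<\theta$. ∎

The protocol takes the following steps.

(a) For each budget $B=n\rho,n\rho^2,\dots,n\rho^{K-1}$ in turn:

- For $\theta=\rho^{K-1},\rho^{K-2},\dots,1$ in turn, let $\tau$ be the largest integer with $\Phi_\tau(d)<\rho\theta B$, and run a $(\tau,\theta)$-sweep.
- Extend every voter by 1, and halt if the stopping test succeeds.

(b) If the protocol has not halted, request complete rankings.

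**Theorem 1.** *This protocol uses at most $K^3$ rounds. On every profile it determines all Borda winners at cost at most $18K\lceil m^{1/K}\rceil^3\,\mathrm{OPT}$. For $K=\lceil\log_2m\rceil$, the cost is at most $144\lceil\log_2m\rceil\,\mathrm{OPT}$.*

*Proof.* The number of rounds is at most $(K-1)(K^2+1)+1\le K^3$.

We first show that the protocol halts at any budget $B\ge3\,\mathrm{OPT}$. By Lemma 1, $W\le B$ and there is a cover $x$ with $|x|\le B$. We claim that just before the sweep with threshold $\theta$,
$$\Phi_W(d)<\rho\theta B.\tag{2}$$
For the first sweep, $\Phi_W(d)<mW\le\rho^KB$. Whenever (2) holds, the chosen $\tau$ is at least $W$. By Lemma 3, the sweep ends at a vector $d'$ with $h_i(W,d')\le h_i(\tau,d')<\theta$ for all $i$. Lemma 2(b) gives $\Phi_W(d')<\theta B$, which is (2) for the next threshold.

After the sweep with $\theta=1$, every $h_i(W,d')$ is zero. Hence $\Phi_W(d')=0$, so $d'$ is a cover, and the protocol halts by Lemma 1(d).

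For the cost, Lemma 3 bounds each sweep at budget $B$ by $\rho n+\rho^2B\le2\rho^2B$. The whole iteration for $B$ therefore costs at most $3K\rho^2B$. Every budget used is below $3\rho\,\mathrm{OPT}$, by the halting property and because $n<3\,\mathrm{OPT}$. Summing the geometric series gives $18K\rho^3\,\mathrm{OPT}$.

If step (b) is reached, then $n\rho^{K-1}<3\,\mathrm{OPT}$. In that case the entire run costs at most $nm\le n\rho^K<3\rho\,\mathrm{OPT}$. ∎

The protocol is computationally efficient, since $\tau$ can be found by binary search. It never needs an accurate estimate of $W$: it aims at the highest level it can afford, and (2) places that level at or above $W$. Its guarantee holds profile by profile, so it also holds in expectation under every distribution, against the best sequential protocol designed for that distribution. Taking $K=7$ shows that a constant number of rounds already improves asymptotically on $O(\sqrt m)$.

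## 5 Lower Bounds

Both lower bounds are easier to describe with tables of integers, in which several alternatives may have the same entry.

### 5.1 From Tables to Profiles

A *table* $M$ has rows $b=1,\dots,L$, columns $i=1,\dots,n$, and entries $M_i(b)\in\{0,\dots,H\}$, where $L,n\ge2$ and $H\ge1$. Write
$$M(b)=\sum_iM_i(b),\qquad\lambda_b(y)=\sum_i\min\{M_i(b),y_i\}.$$

For $m\ge3nLH$, the table defines a profile with one voter per column. The alternatives are the rows and $m-L$ *fillers*, which include distinct fillers $f_{i,p}$ for $i\le n$ and $p\le2LH$. Voter $i$ puts row $b$ in position $LM_i(b)+b$. She puts $f_{i,p}$ in each unoccupied position $p\le 2LH$. The remaining fillers follow in a fixed order. Thus every filler has position greater than $2LH$ for at least $n-1$ voters.

To a depth vector $d$ we associate the *table depths* $y_i=\min\{H,\lceil d_i/L\rceil\}$.

**Lemma 4.**

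(a) *The top-$d_i$ list of voter $i$ is determined by the truncated entries $\min\{M_i(b),y_i\}$. Moreover $|d|\ge L(|y|-n)$.*

(b) *Suppose a row $w$ and a vector $x\in\{0,\dots,H\}^n$ satisfy $M(w)+n\le H$ and $\lambda_b(x)\ge M(w)+n$ for all rows $b\ne w$. Then $w$ can be certified as the unique winner at cost at most $4L|x|$.*

(c) *Under the hypothesis of (b), every certificate has $\lambda_b(y)\ge M(w)-n$ for all rows $b\ne w$.*

(d) *If every row sum is at least $H$, every certificate has $|y|\ge H-n$.*

*Proof.* (a) If $y_i=H$, the truncation changes nothing. Otherwise $d_i\le Ly_i$, and only rows with $M_i(b)<y_i$ appear in the list. The cost bound follows from $d_i\ge L(y_i-1)$.

(b) Put $S=M(w)+n$. Then $S\le|x|$ and $R(w)\le LS$. Take
$$d_i=\max\{Lx_i,\ v_i(w),\ \lfloor LS/(n-1)\rfloor\}.$$
All voters list $w$. Every other row has $\ell_b(d)\ge L\lambda_b(x)+n>LS$. For every filler, at least $n-1$ voters each contribute more than $LS/(n-1)$ to its lower bound. Finally, $|d|\le L|x|+LS+2LS\le4L|x|$.

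(c) We have $\min\{v_i(b),d_i+1\}\le L(\min\{M_i(b),y_i\}+1)$ for each $i$. Hence $LM(w)\le R(w)\le\ell_b(d)\le L(\lambda_b(y)+n)$.

(d) Here $W\ge LH$, so $|d|\ge LH-n$ by Lemma 1(b). Either some $y_i$ equals $H$, or $|y|\ge|d|/L\ge H-n$. ∎

In the rest of this section, the depth of a column means its table depth.

### 5.2 The Price of Few Rounds

**Theorem 2.** *For all $K\ge2$ and $m\ge2$, there is a distribution over profiles under which every randomized protocol with at most $K^3$ rounds satisfies*
$$\mathbb E[\mathrm{cost}]\ \ge\ \frac{m^{1/(10K)}}{288K^8}\ \mathbb E[\mathrm{OPT}].$$

The construction has $K$ trees, at increasing cost scales. Each tree contains a secret path of $K$ nodes. Each node on the path contains one informative column, which takes about $K$ rounds to locate.

*Proof.* Let $Q=\lfloor m^{1/(10K)}\rfloor$ and $\beta=Q/(4K^3)$. If $\beta<4$, the claimed factor is below 1, so assume $\beta\ge4$. By fixing its random choices, we may assume that the protocol is deterministic.

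*The tables.* Take $K$ complete $Q$-ary trees, numbered $j=1,\dots,K$, with levels $0,\dots,K-1$. The rows are the leaves of all the trees. Each node owns $Q^K$ columns, whose entries are zero except on the leaves below that node. (A leaf counts as below itself.) Thus $L\le Q^K$ and $n\le Q^{2K}$. Put
$$U_{j,t}=nQ^{j+t}\quad(0\le t\le K),\qquad U_j=U_{j,K},\qquad H=Q^{6K}.$$
Then $U_j\le Q^{4K}$ and $3nLH\le m$.

Give each column an independent *grade* $g\in\{0,\dots,K\}$ with $\Pr[g\ge t]=Q^{-t}$. An *ordinary* column in tree $j$ has entry $U_{j,g}$ on every leaf below its node.

In each tree $j$, choose a uniform leaf $w_j$. At each of the $K$ nodes on the path to $w_j$, choose a uniform column, called its *needle*. All these choices are independent. Columns other than needles are ordinary. Needles ignore their grades and have the following entries.

- At an internal node, the entry is $U_j$ on leaves below the next node of the path, and $H$ on the other leaves below the node.
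- At the leaf $w_j$, the entry is $H$.

Call this random table $M^0$. For $1\le j\le K$, obtain $M^j$ from $M^0$ by lowering the entry of the needle at the leaf $w_j$ from $H$ to $U_j$. The distribution in the theorem chooses $M^j$, for $1\le j\le K$, with probability $c/U_j$, where $c$ is a normalizing constant.

*Certificates are cheap.* In $M^0$, every row has an entry $H$ in one of the $K^2$ needles. In $M^j$, this holds for every row except $w_j$. The sum of that row is at most $KQ^KU_j\le H-n$. Its expectation is at most
$$K\Big(U_j+Q^K\sum_{t=0}^KQ^{-t}U_{j,t}\Big)=K(K+2)U_j.$$
Apply Lemma 4(b) with $x_i=M^j(w_j)+n$ on the needles and $x_i=0$ elsewhere. This gives
$$\mathbb E[\mathrm{OPT}(M^j)]\le4LK^2(K+1)^2U_j\le9LK^4U_j.\tag{3}$$

*Protocols are expensive.* Let $Y_j$ be the final value of $|y|$ in the run on $M^j$. We will prove
$$\Pr[\,Y_j\le\beta U_j\text{ for all }j=1,\dots,K\,]\le\tfrac12.\tag{4}$$
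Given (4), we have $\sum_j\mathbb E[Y_j]/U_j\ge\beta/2$. Also $\sum_j n/U_j\le1$. By Lemma 4(a), the expected cost is at least $cL(\beta/2-1)\ge cL\beta/4$. By (3), $\mathbb E[\mathrm{OPT}]\le9cLK^5$. The ratio is at least $Q/(144K^8)$, which proves the theorem.

To prove (4), follow the run on $M^0$. A *milestone* is a triple $(j,s,t)$ with $1\le j\le K$, $0\le s<K$ and $0\le t\le K$. It is *passed* when the needle at level $s$ of tree $j$ has depth greater than $U_{j,t}$. Order the $K^2(K+1)$ milestones lexicographically.

For a milestone $\mu$ other than the first, let $\mu^-$ be its predecessor and $j^-$ the tree of $\mu^-$. Let $E_\mu$ be the event that some round has all three of the following properties:

1. At its start, neither $\mu^-$ nor any later milestone has been passed.
2. At its end, $\mu$ has been passed.
3. At its end, $|y|\le\beta U_{j^-}$.

*The event in (4) implies some $E_\mu$.* Let $\mu_j=(j,K-1,K)$ be the last milestone of tree $j$. By Lemma 4(a), the runs on $M^0$ and $M^j$ make the same queries up to and including the round that passes $\mu_j$. If $\mu_j$ is never passed, the two runs coincide.

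Suppose $Y_j\le\beta U_j$ for all $j$. Since $\beta U_K<H-n$, Lemma 4(d) implies that $\mu_K$ is passed. Give each milestone its passing round, or $\infty$ if it has none. There are more milestones than rounds, so these values are not strictly increasing. Let $\mu$ be the last milestone whose value is at most that of its predecessor. The values increase strictly from $\mu$ onwards, so the round that passes $\mu$ exists and has properties 1 and 2. That round is no later than the one passing $\mu_{j^-}$, so it also occurs in the run on $M^{j^-}$. This gives property 3.

*Each $E_\mu$ has probability at most $\beta/Q$.* Let $\mu=(j,s,t)$, and let $i$ be its needle. In each case below we define a comparison table that carries no information about $i$. Run the protocol on that table up to the last round at whose end $|y|\le\beta U_{j^-}$. Let $Z$ be the set of columns whose depth then exceeds $U_{j,t}$, with $Z=\emptyset$ if there is no such round. Then
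$$|Z|\le\beta U_{j^-}/U_{j,t}.$$

*Case $t\ge1$.* Condition on $w_j$, and form the comparison table by making $i$ ordinary. This table is independent of $i$, which is uniform among $Q^K$ columns. Since $|Z|\le\beta Q^{K-t}$, we get $\Pr[i\in Z]\le\beta Q^{-t}$.

If the grade of $i$ is at least $t-1$, the two tables give the same answers as long as $\mu^-$ has not been passed. If $E_\mu$ also occurs, it follows that $i\in Z$. The grade of $i$ is independent of $E_\mu$, because $M^0$ ignores it. Hence $Q^{-(t-1)}\Pr[E_\mu]\le\beta Q^{-t}$.

*Case $t=0$, $s=0$.* Again make $i$ ordinary. The answers agree as long as $\mu$ has not been passed, so $E_\mu$ implies $i\in Z$. Now $j^-=j-1$, so $|Z|\le\beta Q^{K-1}$. Since $i$ is uniform among $Q^K$ columns, $\Pr[E_\mu]\le\beta/Q$.

*Case $t=0$, $s\ge1$.* Condition on the path in tree $j$ down to level $s-1$. Make all needles of tree $j$ at levels $s$ and beyond ordinary. Give the needle at level $s-1$ the entry $U_j$ on all leaves below its node. The resulting table is independent of $i$, which is uniform among the $Q^{K+1}$ columns owned by that node's children.

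By property 1, these changes are invisible before the round specified in $E_\mu$. So $E_\mu$ implies $i\in Z$. Since $|Z|\le\beta Q^K$, again $\Pr[E_\mu]\le\beta/Q$.

There are at most $2K^3$ milestones. A union bound now gives (4). ∎

Together with Theorem 1, this result also separates bounded-round protocols from actual sequential ones. For fixed $r$, the largest ratio over distributions between the optimal expected $r$-round cost and the optimal expected sequential cost is $m^{\Theta(r^{-1/3})}$.

### 5.3 The Price of Not Knowing the Profile

**Theorem 3.** *Every deterministic protocol, with any number of rounds, has cost $\Omega(\log m/\log\log m)\cdot\mathrm{OPT}$ on some profile.*

*Proof.* Fix $q\ge2$. The columns are the triples $(z,g,e)\in\{0,1\}^q\times[q]^q\times[q]$, where $[q]=\{1,\dots,q\}$. The rows are the pairs $(z,p)\in\{0,1\}^q\times[q]^q$ and one further row $w$. Row $w$ has entry $2^qn$ in one column and zero elsewhere. Put
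$$H=2^{q+2}n,\qquad\delta_s=2^{q-s}n\quad(1\le s\le q),\qquad D=\sum_s\delta_s=M(w)-n.$$
Since $3nLH=q^{O(q)}$, we may take $q=\Theta(\log m/\log\log m)$.

*The adversary.* Entries outside row $w$ are initially *undecided*. The adversary breaks each round into unit increments of the depths $y_i$. It answers as though every undecided entry were at least the current depth of its column.

A *node* is a binary string $\zeta$ of length $s\in[q]$. Nodes are opened and later closed, and a node receives a label $c(\zeta)\in[q]$ when it closes. Let $\pi(\zeta)\in[q]^{s-1}$ be the sequence of labels of the nonempty proper prefixes of $\zeta$. For $a\in[q]$, define a *group* of rows and an associated set of columns:
$$G(\zeta,a)=\{(z,p):z\text{ extends }\zeta,\ p\text{ extends }(\pi(\zeta),a)\},$$
$$C(\zeta,a)=\{(z,g,e):z\text{ extends }\zeta,\ g\text{ extends }\pi(\zeta),\ a\in\{g_s,e\}\}.$$
The adversary first opens the nodes $0$ and $1$, and follows these rules.

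- On opening $\zeta$, it considers each $a$ and each row in $G(\zeta,a)$. Every undecided entry of that row outside $C(\zeta,a)$ is fixed at the current depth of its column.
- While $\zeta$ is open, an increment of a column in $C(\zeta,a)$ is a *hit* for the group $G(\zeta,a)$.
- As soon as all $q$ groups of $\zeta$ have at least $\delta_s$ hits, it closes $\zeta$. The label $c(\zeta)$ is the index of a group that reached $\delta_s$ on the last increment; call this the *selected* group. If $s<q$, it opens $\zeta0$ and $\zeta1$.
- When the protocol stops, it sets all undecided entries to $H$.

All answers are consistent with the final table. An increment raises $\lambda_b$, for $b\ne w$, exactly when the corresponding entry of $b$ is undecided.

The groups of the children of $\zeta$ partition the selected group of $\zeta$, and their column sets lie in $C(\zeta,c(\zeta))$. By induction, while $\zeta$ is open, a row $b\in G(\zeta,a)$ is undecided exactly on $C(\zeta,a)$, and
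$$\lambda_b(y)=\delta_1+\dots+\delta_{s-1}+\#\{\text{hits for }G(\zeta,a)\}.\tag{5}$$

*The protocol's cost.* Every row other than $w$ ends with an entry $H$, so the hypothesis of Lemma 4(b) holds with all $x_i=H$. By Lemma 4(c), the protocol stops with $\lambda_b(y)\ge D$ for every $b\ne w$. By (5), no node can then be open. Hence all nodes have been opened and closed.

No open node is ever a prefix of another open node. Each increment therefore hits groups of at most one node, and at most two of those groups. It follows that
$$|y|\ge\frac12\sum_{s=1}^q2^sq\,\delta_s=q^22^{q-1}n.$$

*A cheap certificate.* Let $x_i^0$ count the increments of column $i$ that hit a selected group. Then $x_i^0\le D$ and $|x^0|=\sum_s2^s\delta_s=q2^qn$. For $z\in\{0,1\}^q$, let $g(z)$ be the sequence of labels of its $q$ nonempty prefixes. Obtain $x$ from $x^0$ by adding $3n$ to each of the $q2^q$ columns $(z,g(z),e)$. Then $x_i\le H$ and $|x|=4q2^qn$.

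Consider a row $b\ne w$. Let $G(\zeta,a)$ be the last group containing it, let $s$ be the length of $\zeta$, and let $y'$ be the depth vector when $\zeta$ was opened. Every increment that raised $\lambda_b$ up to that time hit a selected group. Hence $x_i^0\ge\min\{M_i(b),y_i'\}$ for all $i$, and $\lambda_b(x^0)\ge\delta_1+\dots+\delta_{s-1}$.

Row $b$ has entry $H$ throughout $C(\zeta,a)$. This set includes the $2^{q-s}$ columns $(z,g(z),a)$ with $z$ extending $\zeta$. Therefore
$$\lambda_b(x)\ge(2^q-2^{q-s+1})n+3\cdot2^{q-s}n\ge M(w)+n.$$
Lemma 4(b) gives $\mathrm{OPT}\le16Lq2^qn$. By Lemma 4(a), the protocol pays at least $L(q^22^{q-1}-1)n$. The ratio is at least $q/64$. ∎

The three theorems combine into one statement.

**Corollary 1.** *For all sufficiently large $m$ and all $r\ge1$, with absolute implied constants,*
$$\log\mathrm{CR}(r,m)=\Theta\Big(\frac{\log m}{r^{1/3}}+\log\log m\Big).$$

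*Proof.* For the upper bound, use Theorem 1 with $K=\min\{\lfloor r^{1/3}\rfloor,\lceil\log_2m\rceil\}$. For the lower bound, first suppose $r^{-1/3}\log m\ge C\log\log m$ for a large constant $C$. Use Theorem 2 with $K=\max\{2,\lceil r^{1/3}\rceil\}$; the factor $288K^8$ changes the logarithm by only $O(\log\log m)$. In the remaining case, use Theorem 3. ∎

## 6 Sampling and Approximation

The profiles in Theorem 2 have fewer voters than alternatives, and the winner must be exact. We now show how the tradeoff changes with many more voters or with a tolerance for regret.

### 6.1 Large Electorates

Lu and Boutilier [12] learn a one-round protocol from samples. When voters are plentiful, a sample can replace the two outer loops of our protocol.

**Theorem 4.** *There is a constant $C$ such that, for $n\ge Cm^7$ and $K\ge1$, a randomized protocol with $2K+3$ rounds always determines all winners and has expected cost $O(m^{1/K}\log m)\cdot\mathrm{OPT}$ on every profile.*

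*Proof.* In the first round, elicit the complete rankings of $n'=\lfloor n/m\rfloor$ voters drawn uniformly with replacement. This costs at most $n$. Simulate the protocol of Theorem 1 on the sample, with parameter $\lceil\log_2m\rceil$.

Each simulated round is an instruction of the form "extend by $t$ every voter who hides at least $\theta$ members of $S$," with $0\le t,\theta\le m$ and $S\subseteq A$. There are $\exp(O(m\log^3m))$ possible lists of instructions. Each list assigns a final depth $\sigma_i$ to every voter, sampled or not. Whether $\sigma_i\le k$ can be decided from her top-$k$ list.

Fix a cover $x$ of the full profile with $|x|\le2\,\mathrm{OPT}$. Consider the functions of a voter
$$\sigma_i,\qquad\min\{v_i(b),\sigma_i+1\},\qquad x_i,\qquad\min\{v_i(b),x_i+1\},\qquad v_i(b),$$
over all instruction lists and all $b$. They take values in $[0,m]$. By Hoeffding's inequality, each has sample mean within $1/m$ of its population mean, except with probability $2e^{-2n'/m^4}$. For large $C$, all these estimates hold together with probability at least $1-1/m$. Assume that they do, and mark sample quantities with primes.

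We have $|W'/n'-W/n|\le1/m$. On the sample, $x$ therefore falls short of $W'$ by at most $2n'/m$ for each alternative. One unit of shortfall can be removed at unit cost, since $\ell_b<R(b)$ implies that some voter has $v_i(b)>d_i+1$. With Lemma 1(d), this gives
$$\mathrm{OPT}'/n'\le|x|/n+4\le10\,\mathrm{OPT}/n.$$
By Theorem 1, the learned list $\sigma$ has cost $|\sigma|=O(\log m)\,\mathrm{OPT}$ on the full electorate. It produces a cover on the sample, so on the full electorate $\ell_b(\sigma)\ge W-2n/m$ for every $b$. Thus $\Phi_W(\sigma)\le2n$.

Let $\rho=\lceil m^{1/K}\rceil$. For $s=1,\dots,K$, ask for the top $\min\{m,\rho^s\}$ alternatives of each voter whose depth is still below $\sigma_i$. This reaches some $d\ge\sigma$ at cost at most $\rho|\sigma|$.

Next run a $(\tau,1)$-sweep, where $\tau$ is the largest integer with $\Phi_\tau(d)\le2n$. Since $\tau\ge W$, Lemmas 2 and 3 show that the sweep yields a cover at cost at most $3\rho n$. Extend every voter by 1 and apply the stopping test.

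If the test fails, request complete rankings. Runs with inaccurate estimates add at most $nm\cdot(1/m)=n$ to the expected cost. ∎

### 6.2 Tolerating Regret

**Theorem 5.**

(a) *Let $0\le\varepsilon\le n(m-1)/2$ and $1/m\le\gamma\le1/4$. An $r$-round protocol that asks all voters for lists of equal length reaches $MMR\le\varepsilon+\gamma nm$ at cost at most $8\gamma^{-1}(\gamma m)^{1/r}\,\mathrm{OPT}_\varepsilon$.*

(b) *Let $m>4$. If a deterministic $r$-round protocol always reaches $MMR\le nm/4$ at cost at most $\Gamma\cdot\mathrm{OPT}_0$, then $(2\Gamma+1)^r>m/4$.*

(c) *For suitable $n$ and $\varepsilon>0$, every deterministic protocol that always reaches $MMR\le\varepsilon$ has cost $\Omega(\sqrt m)\cdot\mathrm{OPT}_\varepsilon$ on some profile, whatever its number of rounds.*

*Proof.* (a) Let $d^*$ attain $\mathrm{OPT}_\varepsilon$. If $k\ge2\,\mathrm{OPT}_\varepsilon/(\gamma n)$, at most $\gamma n/2$ voters have $d_i^*>k$. Replace $d^*$ by the uniform depth $k$. Each of these voters increases $u_a-\ell_b$ by at most $2m$, and no other voter increases it. So depth $k$ meets the target.

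Put $\alpha=(\gamma m)^{1/r}$. In round $t$, use the uniform depth $\min\{m,\lceil\alpha^t/\gamma\rceil\}$, and stop once the target is met. This happens by round $r$. If it happens in round $t$, then $\mathrm{OPT}_\varepsilon\ge n\alpha^{t-1}/4$. For $t=1$ this is Lemma 1(a), and otherwise it follows from the failure of the previous round. The cost is at most $2n\alpha^t/\gamma$.

(b) Take two voters, and answer with disjoint lists as long as $|d|\le m/4$. Every alternative then has $u_a\ge m+1$ and $\ell_a\le|d|+2$. Hence $MMR>m/2$, and the protocol cannot stop.

One completion puts a new alternative $w$ next in both lists, and continues the lists disjointly to depth $|d|+1$. That depth certifies $w$, so this completion has $\mathrm{OPT}_0\le2(|d|+1)$. The next round can therefore multiply $|d|+1$ by at most $2\Gamma+1$. Within $r$ rounds, $|d|$ must exceed $m/4$.

(c) Let $n=\lfloor\sqrt{m/10}\rfloor\ge2$ and $\varepsilon=2n^2$. Choose alternatives $b_1,\dots,b_n$, and split the others as evenly as possible into two blocks. In the base profile, voter $i$ first lists the $b_j$ with $j\ne i$, then the two blocks, and finally $b_i$. Odd and even voters list the blocks in opposite orders. Profile $\mathbf v^i$ differs only in that voter $i$ moves $b_i$ up to position $n^2$.

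In $\mathbf v^i$ we have $R(b_i)\le2n^2$. Eliciting each list up to $b_i$ shows that $\mathrm{OPT}_\varepsilon\le2n^2$. Every other alternative has rank sum above $4n^2$, so $b_i$ is the only alternative with regret at most $\varepsilon$.

Run the protocol on the base profile. It cannot stop while two voters $i,j$ have depth below $n^2$, since both $\mathbf v^i$ and $\mathbf v^j$ remain possible. Let $i$ be a voter who reaches depth $n^2$ last, or never. On $\mathbf v^i$, the protocol also takes all other voters to depth $n^2$. Its ratio is at least $(n-1)/2$. ∎

For fixed $r$ and fixed slack $\gamma$, parts (a) and (b) show that the optimal deterministic overhead is $\Theta(m^{1/r})$. Repeating the equal-length ballots of [12] attains it. Part (c) shows that, once the benchmark itself may be approximate, a logarithmic overhead requires some slack.

## 7 Concluding Remarks

For exact Borda elicitation by top-$k$ queries, a fixed number $r$ of rounds costs a factor $m^{\Theta(r^{-1/3})}$ in information, and knowledge of the profile distribution does not improve this in the worst case. Polylogarithmically many rounds achieve a ratio within $O(\log\log m)$ of the best deterministic ratio with unlimited interaction.

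Several questions remain open. The exponents in Theorems 1 and 2 differ by a constant factor. The sequential ratio lies between $\log m/\log\log m$ and $\log m$. Theorem 3 uses an adaptive adversary, so it does not rule out a constant ratio for randomized protocols. The distribution in Theorem 2 correlates the voters, and we do not know the corresponding tradeoff for a small electorate with independent preferences. Finally, Lemmas 1 and 2 use the equal spacing of Borda scores, and other positional rules may have different tradeoffs.
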